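# The Regret of Convex Surrogates for Ordered Weighted Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered weighted pairwise classification ranks $n$ candidates by minimizing a convex bound on a top-heavy error. We ask how close any convex loss can come to the optimal ranking, given unlimited data, $\sum_{j=1}^t\binom nj$ outputs and an arbitrary decoder. The answer depends on the smoothness of the weights. If the cumulative weights follow a $C^s$ profile, regret $O(t^{-s})$ is attainable. For each non-integer $s>2$, some such profile forces regret $\Omega(t^{-s})$ for all $t$ up to a constant fraction of $n$. Conversely, regret $O(t^{-s})$ on long lists forces any profile to have $k$ interior derivatives for every $k<s-2$.

We also treat the three original weighting schemes. Harmonic weights need exactly $2^n-n-1$ outputs for consistency. Exponential weights have optimal regret $t^{-\Theta(t)}$ on long lists. Top-$p$ weights have optimal regret $\Theta(t^{-2})$, for $t$ up to a constant fraction of $n$, against rankings whose ROC curves have bounded steepness. For $p=1/2$ we show that this rate fails without the steepness restriction.

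## 1. Introduction

Usunier, Buffoni and Gallinari (2009) charge a relevant candidate $\alpha_1+\dots+\alpha_k$ when $k$ irrelevant candidates precede it, with non-increasing weights $\alpha_j$. They bound this error by an ordered weighted average of hinge losses, which is convex in the $n$ scores. Their construction treats all weights alike, and it does not say whether minimizing the bound gives a nearly optimal ranking.

One may try to improve it by changing the loss, predicting more than $n$ numbers, or replacing the sort with another decoder. We study the limits of all these changes together. Previous lower bounds on the dimension of ranking surrogates are quadratic in $n$ and concern exact consistency (Ramaswamy & Agarwal, 2016). An exponential bound is known for the multi-label Jaccard loss, but there $O(n/\varepsilon^2)$ outputs suffice for regret $\varepsilon$ (Zhang, 2026).

For ordered weights the obstacle survives approximation. The table gives the smallest worst-case regret with $\sum_{j=1}^t\binom nj$ outputs. The steepness $\Lambda$ is defined in section 2; it is at most one when the ROC curves are concave.

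| Weights | Competing rankings | Optimal regret | Range |
|---|---|---|---|
| hardest $C^s$ profile, non-integer $s>2$ | all | $\Theta(t^{-s})$ | $t\le cn$ |
| exponential | all | $t^{-\Theta(t)}$ | $n\to\infty$ |
| top-$p$ | steepness $\le2$ | $\Theta(t^{-2})$ | $t\le cn$ |
| top-half | steepness $\le\Lambda\in[2,\sqrt t]$ | $\Theta(\Lambda t^{-2})$ | $n\to\infty$ |

In each case, a least-squares loss built from a polynomial approximation attains the rate.

Section 2 gives the definitions, and section 3 treats exact consistency. Section 4 develops the tools for lower bounds, which sections 5 and 6 apply to smooth and to bounded weights. Section 7 discusses related work.

## 2. Framework

### 2.1. Notations and definitions

A *label* is the set $B\subset[n]$ of irrelevant candidates, with $0<m=|B|<n$. For each $m$ we have weights $\alpha_1^m\ge\dots\ge\alpha_m^m\ge0$ of sum one, and $\Phi_m(k)=\sum_{j\le k}\alpha_j^m$. The *rank* of a relevant candidate is the number of irrelevant ones above it. The error $\ell_\pi(B)$ of a ranking $\pi$ is the mean of $\Phi_m(\text{rank})$ over the relevant candidates. If $S_i$ is the set of the first $i$ candidates, then

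$$\ell_\pi(B)=\frac1{n-m}\Big[\sum_{i=1}^n\Phi_m(|S_i\cap B|)-\sum_{k=1}^m\Phi_m(k)\Big].\tag{1}$$

For a measure $q$ on labels, $R_q(\pi)=\sum_Bq(B)\ell_\pi(B)$.

The weights have *profile* $\varphi$ if $\Phi_m(k)=\varphi(k/m)$, where $\varphi$ is concave and non-decreasing with $\varphi(0)=0$ and $\varphi(1)=1$. Usunier et al. use three schemes:

- *Top-$p$*, for $0<p<1$: $\Phi_m(k)=\min(k/r,1)$ with $r=\max(1,\lfloor pm\rfloor)$.
- *Exponential*: the profile $(1-e^{-\gamma x})/(1-e^{-\gamma})$, with $\gamma>0$.
- *Harmonic*: $\alpha_j^m\propto1/j$. They call these weights linearly decreasing and suggest them as a default.

We write $\Delta$ for the forward difference. The positive constants $c,C$ may change between occurrences and never depend on $n,m,t,\Lambda$. A *polynomial in $B$* of degree at most $j$ is a combination of the indicators $\mathrm I(E\subset B)$ with $|E|\le j$.

### 2.2. Convex surrogates

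**Definition 1.** A *surrogate of dimension $d$* consists of a convex set $U\subset\mathbb R^d$, convex losses $L(\cdot,B):U\to[0,\infty)$, and any decoder from $U$ to rankings. A ranking is *reachable at* a distribution $q$ if it is decoded at every point of some minimizing sequence of $\mathbb E_qL(\cdot,B)$. The *regret* of the surrogate is the supremum of $R_q(\pi_0)-R_q(\pi)$ over all $q$, all $\pi_0$ reachable at $q$, and all $\pi$.

Zero regret is the usual notion of calibration. Let
$$D_t=\sum_{j=1}^t\binom nj\le\min\{n^t,(en/t)^t\}\qquad(1\le t\le n),$$
and let $\rho(n,t)$ be the infimum of the regret over surrogates of dimension at most $D_t$.

**Definition 2.** Draw $B\sim q$, and let $K$ be the rank under $\pi$ of a uniformly chosen relevant candidate. The *steepness* of $\pi$ at $q$ is
$$\sum_m\max_k\,(k+1)\Pr(|B|=m,\,K=k).$$
We define $\rho_\Lambda(n,t)$ like $\rho(n,t)$, allowing only competitors $\pi$ of steepness at most $\Lambda$ at $q$.

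Given $m$, the distribution function of $K$ is the mean ROC curve. If these curves are concave, the probabilities are non-increasing in $k$ and the steepness is at most one.

**Proposition 1.** *For every surrogate of dimension $d$ and every distribution $q_0$, there are a ranking $\pi_0$ and a map $g:\operatorname{supp}q_0\to\mathbb R^d$ with $\mathbb E_{q_0}g=0$, such that $\pi_0$ is reachable at every $q$ on $\operatorname{supp}q_0$ with $\mathbb E_qg=0$.*

**Proof.** For proper convex functions whose domains share a relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Apply this at zero to the functions $q_0(B)L(\cdot,B)$. It gives $g$ with $\mathbb E_{q_0}g=0$ and
$$\inf_u\mathbb E_{q_0}L(u,B)=\mathbb E_{q_0}z(B),\qquad z(B)=\inf_u\,[L(u,B)-g(B)\cdot u].$$
Along a minimizing sequence for $q_0$, each non-negative slack $L(u,B)-g(B)\cdot u-z(B)$ tends to zero. If $\mathbb E_qg=0$, then $\mathbb E_qL$ is a constant plus the mean slack, so the same sequence minimizes it. Pass to a subsequence on which the decoder is constant. □

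Upper bounds use the construction of Ramaswamy et al. (2013). If an error has the form $z(B)+w_\pi\cdot f(B)$, take $L(u,B)=\|u-f(B)\|^2$ and decode by minimizing $w_\pi\cdot u$. Minimizing sequences converge to $\mathbb E_qf$, so reachable rankings minimize the expected error.

**Proposition 2.** *Given polynomials $P_m$ of degree at most $t$, there is a surrogate of dimension $D_t$ whose reachable rankings minimize the risk obtained by replacing $\Phi_m$ with $P_m$. In particular, $\rho(n,t)\le2\max_{m,k}|P_m(k)-\Phi_m(k)|$.*

**Proof.** Write $P_m(k)=\sum_jc_{m,j}\binom kj$ and substitute in (1). For $1\le|E|\le t$, take $f_E(B)=c_{m,|E|}\mathrm I(E\subset B)/(n-m)$, and let $w_{\pi,E}$ count the prefixes containing $E$. □

## 3. Exact consistency

**Theorem 3.** *Suppose $\alpha_j^m\propto a_j$ for a fixed non-negative, non-increasing sequence with $a_1>0$. The least dimension of a surrogate with zero regret is*
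$$\sum_{1\le j\le n:\ \Delta^{j-1}a_1\ne0}\Big[\binom nj-1\Big].$$
*It equals $n-1$ for the mean, and $2^n-n-1$ for the max and for harmonic weights.*

**Proof.** Let $W$ be the span of the differences $\ell_\pi-\ell_{\pi'}$. Least squares gives zero regret in dimension $\dim W$.

For the converse, let $q_0$ be uniform on all labels, so that all rankings tie. Take $\pi_0,g$ from Proposition 1. If $h$ is orthogonal in $L_2(q_0)$ to the constants and the coordinates of $g$, then $\pi_0$ must be optimal at both $(1\pm\delta h)q_0$ for small $\delta$. Hence $h\perp W$. The elements of $W$ have mean zero, so they lie in the span of the coordinates of $g$. Thus $d\ge\dim W$.

To compute $\dim W$, write $\Psi(k)=\sum_{j\le k}a_j=\sum_{j\ge1}c_j\binom kj$, where $c_j=\Delta^{j-1}a_1$. Let $Z$ be the space of arrays $(z_S)_{S\subset[n]}$ that sum to zero over each cardinality. An adjacent transposition changes one prefix by one exchange, and exchanges connect all sets of equal size. By (1), multiplication by $(n-m)\Psi(m)$ therefore maps $W$ onto the functions
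$$B\mapsto\sum_Sz_S\Psi(|S\cap B|)=\sum_{\emptyset\ne E\subset B}c_{|E|}y_E,\qquad y_E=\sum_{S\supset E}z_S,\quad z\in Z.$$
The map $z\mapsto y$ is injective and preserves $Z$, so it is a bijection of $Z$. These functions vanish at the two excluded labels $\emptyset$ and $[n]$, and monomials are linearly independent. This proves the formula. Finally, $c_j=(-1)^{j-1}$ for the max, and $c_j=(-1)^{j-1}/j$ for harmonic weights. □

## 4. Tools for lower bounds

### 4.1. From test functions to regret

Inner products and norms below refer to a distribution $\mu$ on labels.

**Proposition 4.** *Let $q_0\ge\kappa\mu$ be a distribution, with $\kappa>0$. Let $(\pi,\chi)$ be a random pair consisting of a ranking with $R_{q_0}(\pi)\le\min R_{q_0}+\eta$ and a function with $|\chi|\le1$. Suppose that*
$$\mathbb E\langle\chi,\ell_\pi\rangle\ge\varepsilon>0,\qquad \mathbb E\langle\chi,f\rangle^2\le\lambda\|f\|_2^2\ \text{ for all }f,$$
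*and that*
$$256\lambda(d+2)^3\le\varepsilon^3.\tag{2}$$
*Then every surrogate of dimension $d$ has a distribution $q\le2q_0$, a ranking $\pi_0$ reachable at $q$, and a value of $\pi$ such that $R_q(\pi_0)-R_q(\pi)\ge\kappa\varepsilon/2-\eta$.*

**Proof.** Take $\pi_0,g$ from Proposition 1. Let $V\subset L_1(\mu)$ be spanned by $1$, $\ell_{\pi_0}$ and the coordinates of $g$, and let $D=\dim V\le d+2$.

Suppose that every value of $\pi$ has some $v_\pi\in V$ with $\|\ell_\pi-v_\pi\|_1<\varepsilon/2$. By Auerbach's lemma, $V$ has a basis with $\|e_i\|_1=1$ in which the coordinates of any $v$ are bounded by $\|v\|_1$. Put $w=\sum_i|e_i|$, and let $\iota$ be the indicator of $w\le4D/\varepsilon$. Markov's inequality gives $\|1-\iota\|_1\le\varepsilon/4$. Since $\|v_\pi\|_1\le2$,
$$\frac\varepsilon4<\mathbb E\langle\chi,\iota v_\pi\rangle\le2\sqrt\lambda\sum_i\|\iota e_i\|_2\le2\sqrt{\lambda D}\,\|\iota w\|_2\le4\sqrt{\lambda D^3/\varepsilon}.$$
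This contradicts (2).

So some $\ell_\pi$ is at distance at least $\varepsilon/2$ from $V$. By duality, there is $h\perp V$ with $|h|\le1$ and $\langle h,\ell_\pi\rangle\le-\varepsilon/2$. At $q=q_0+\kappa h\mu$, the ranking $\pi_0$ is reachable and its risk is unchanged, while the risk of $\pi$ has fallen by at least $\kappa\varepsilon/2$. □

**Proposition 5.** *Let $\mu$ be uniform on the $m$-subsets of an $N$-set, with $\tau\le m\le N/4$. Suppose $|\chi|\le1$ and $\chi$ is orthogonal to polynomials of degree less than $\tau$. Then its image under a uniform permutation of the $N$-set satisfies the second-moment hypothesis of Proposition 4 with $\lambda=2/\binom N\tau$.*

**Proof.** The space $L_2(\mu)$ is an orthogonal sum of inequivalent, absolutely irreducible representations $V_0,\dots,V_m$. Here $\dim V_j=\binom Nj-\binom N{j-1}$, and $V_0+\dots+V_j$ consists of the polynomials of degree at most $j$ (Ceccherini-Silberstein et al., 2008, chapter 6). By Schur orthogonality, the second moment is $\sum_{j\ge\tau}\|\chi_j\|_2^2\|f_j\|_2^2/\dim V_j$. Each denominator is at least $\binom N\tau/2$. □

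We will check (2) in the following regime, where $c_1,s$ are fixed and $\Gamma$ is a sufficiently large constant:
$$N\ge c_1n,\quad\tau\ge c_1m,\quad\varepsilon\ge c_1m^{-s},\quad\Gamma t\le m\le2\Gamma t,\quad t\le n/\Gamma^3.\tag{3}$$
Then $N/m\ge\sqrt{n/t}\ge4$, so $\binom N\tau\ge(n/t)^{c_1\Gamma t/2}$. On the other hand, $512(D_t+2)^3\varepsilon^{-3}\le(n/t)^{Ct}$ with $C$ independent of $\Gamma$. Hence (3) implies (2) for $d=D_t$.

### 4.2. Moving one candidate

We first record a bound on hypergeometric probabilities.

**Proposition 6.** *Fix $\delta>0$. Sample $M$ out of $N\ge2M$ objects without replacement. Let $H$ count the marked objects in the sample, with mean $x\in[\delta M,(1-\delta)M]$, and let $r$ be an integer with $|r-x|\le2\sqrt M$. There is $c=c(\delta)$ such that, for large $M$, $1\le T\le cM$ and $|j|\le2T$,*
$$\Pr(H=r+j)\ge cM^{-1/2}e^{-j^2/(8T)}.$$

**Proof.** With $\theta=x/M$,
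$$\frac{\Pr(H=k+1)}{\Pr(H=k)}=\frac{(\theta N-k)(M-k)}{(k+1)((1-\theta)N-M+k+1)}.$$
The four factors are within $|k-x|+1$ of $\theta(N-M)$, $(1-\theta)M$, $\theta M$ and $(1-\theta)(N-M)$. These numbers are at least $\delta M$ and give the ratio one. For $|k-x|\le\delta M/4$, the logarithm of the ratio is therefore $O((|k-x|+1)/M)$.

The variance is at most $M/4$, so some value within $\sqrt M$ of $x$ has probability at least $c/\sqrt M$. Multiplying ratios from that value gives $\Pr(H=r+j)\ge cM^{-1/2}e^{-Cj^2/M}$, which suffices when $T/M$ is small. □

We will compare this with $b_T(j)=4^{-T}\binom{2T}{T+j}$. We have $b_T(0)\le T^{-1/2}$ and, for $|j|\le T$,
$$\frac{b_T(j)}{b_T(0)}=\prod_{i=1}^{|j|}\Big(1-\frac{|j|}{T+i}\Big)\le e^{-j^2/(2T)}.\tag{4}$$
The sequence $(-1)^jb_T(j)$ annihilates polynomials of degree less than $2T$.

Now let $m\ge2$ and $n\ge4m$, let $\mu$ be uniform on labels of size $m$, and fix a ranking $\pi$. Cut its list into consecutive *cells* of $2b$ positions, where $b=\lfloor n/(4m)\rfloor$, and ignore any remainder.

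For a cell $I$, put $\sigma_I=0$ unless $|B\cap I|=1$. In that case, put $\sigma_I=1$ if the element is in the first half of $I$, and $\sigma_I=-1$ otherwise. Let $H_I$ count the elements of $B$ above $I$. Given $B\cap I=\{x\}$, its law $P_I$ is hypergeometric, with $m-1$ draws from $n-2b$ objects. The means of these laws start at zero, increase by at most one per cell, and end above $m-2$.

**Proposition 7.** *Let $\psi$ be supported in the support of $P_I$ and annihilate polynomials of degree less than $\tau$. Then $\chi_I=\sigma_I\psi(H_I)/P_I(H_I)$ is orthogonal to polynomials in $B$ of degree less than $\tau$, and*
$$\langle\chi_I,\ell_\pi\rangle=\vartheta\sum_k\psi(k)\alpha^m_{k+1},\qquad\text{where }\vartheta=\vartheta(n,m)\ge\frac1{128m}.$$

**Proof.** Given $B\cap I=\{x\}$ and $H_I=k$, the probability of $E\subset B$ is a constant times a product of falling factorials in $k$ and $m-1-k$. Its degree in $k$ is at most $|E|$, which proves orthogonality.

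Moving $x$ from the first half to the corresponding position of the second lowers the error by $b\alpha^m_{k+1}/(n-m)$. So the identity holds with $\vartheta=b\Pr(\sigma_I\ne0)/(2(n-m))$. Finally, $b\ge n/(8m)$ and
$$\Pr(\sigma_I\ne0)\ge\frac{2bm}n\Big(1-\frac{(m-1)(2b-1)}{n-1}\Big)\ge\frac18.\qquad\square$$

When using cells, we take $q_0=\mu$, $\kappa=1$ and $\eta=0$ in Proposition 4, and apply one uniform permutation to both $\pi$ and $\chi$.

### 4.3. Holding a block in place

Cells lose a factor $m$. To avoid this loss, we place many relevant candidates at the same point of the list.

Split $[n]$ into $X$ and $G$, with $|X|=N=\xi n$, $N\ge3$ and $\xi\le1/2$. For $z\in G$, let $S^z$ be the part of $X$ above $z$. If $\mu$ is a distribution on $m$-subsets of $X$, put $F_\mu(S)=\mathbb E_\mu\Phi_m(|S\cap B|)$. Then
$$R_\mu(\pi)=\frac{|G|}{n-m}\operatorname*{avg}_{z\in G}F_\mu(S^z)+\frac{N-m}{n-m}R^X_\mu(\pi),\tag{5}$$
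where $R^X_\mu$ is the risk of the induced ranking of $X$. The last term is constant when $\mu$ is uniform.

**Proposition 8.** *Suppose $\Phi_2(1)\ge3/4$. For every quadratic $Q$ with coefficients bounded by $M$, there is a non-negative measure $\nu_Q$ on labels of size at most two such that*
$$R_{\nu_Q}(\pi)=\text{const}+\operatorname*{avg}_{z\in G}Q(|S^z|/N).$$
*It has mass at most $CM/\xi^2$ and is invariant under permutations of $X$.*

**Proof.** Put $a=|S|/N$. Uniform singletons of $X$ give $F(S)=a$. Uniform pairs of $X$ give
$$F(S)=2\Phi_2(1)a-(2\Phi_2(1)-1)\frac{a(aN-1)}{N-1}.$$
By (5), a signed combination with coefficients $O(M)$ has the required risk. To make it non-negative, add $CM/\xi^2$ times the uniform distributions on all singletons and all pairs of $[n]$. Their risks are constant. □

## 5. Smooth weights

We write $C^s$ for the Hölder class. Jackson's theorem states that a function in $C^s[0,1]$ is uniformly within $O(t^{-s})$ of a polynomial of degree $t$ (DeVore & Lorentz, 1993, chapter 7).

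**Theorem 9.** *Every profile in $C^s[0,1]$ has $\rho(n,t)=O(t^{-s})$, uniformly in $n$. For each non-integer $s>2$, there is a profile in $C^s[0,1]$ with $\rho(n,t)\ge ct^{-s}$ for all $1\le t\le cn$.*

**Proof.** The upper bound follows from Jackson's theorem and Proposition 2. For the lower bound, take
$$\varphi(x)=2x-x^2+\zeta\sum_{l\ge2}2^{-ls}\big(\cos(2^l\pi x)-1\big).$$
This Weierstrass series is in $C^s$. For small $\zeta>0$ we have $-3\le\varphi''\le-1$. Also $\varphi(0)=0$, $\varphi(1)=1$, $\varphi'(1)=0$ and $\varphi(1/2)=3/4$. So $\varphi$ is a profile, and Proposition 8 applies.

Let $m\in[\Gamma t,2\Gamma t]$ be a power of two, and let $N=2\lfloor\xi_0n/2\rfloor$ for a small constant $\xi_0$. Let $\mu$ be uniform on the $m$-subsets of $X$.

*Optimal rankings.* As a function of $|S|$, $F_\mu$ has first differences $O(1/N)$. Its second differences are at least
$$-\frac{m(m-1)}{N(N-1)}\cdot\frac3{m^2}\ge-\frac3{N^2}.$$
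For $Q(a)=2a^2+\beta a$, the function $\frac{|G|}{n-m}F_\mu(S)+Q(|S|/N)$ is therefore convex in $|S|$. A bounded choice of $\beta$ places its minimum at $N/2$.

Normalize $\mu+\nu_Q$ to a distribution $q_0$, so that $q_0\ge\kappa\mu$ with $\kappa\ge c\xi_0^2$. By (5), any ranking $\pi$ that lists a half $S$ of $X$, then $G$, then $X\setminus S$ is optimal for $q_0$.

*The test function.* Let $P$ be the law of $|S\cap B|$ under $\mu$, let $T=\lfloor cm\rfloor$, and put $j=|S\cap B|-m/2$. Define
$$\chi=c(-1)^jb_T(j)/P(m/2+j).$$
By Proposition 6 and (4), $|\chi|\le1$ for suitable absolute constants. As in Proposition 7, $\chi$ is orthogonal to polynomials of degree less than $2T$. Moreover,
$$\sum_j(-1)^jb_T(j)\,\varphi\Big(\frac12+\frac jm\Big)=\zeta\sum_{l\ge2}2^{-ls}\sin^{2T}\Big(\frac{2^l\pi}{2m}\Big)\ge\zeta m^{-s},$$
using the term $2^l=m$.

So the candidates of $G$ contribute at least $c\zeta m^{-s}$ to $\langle\chi,\ell_\pi\rangle$. By Jackson's theorem and (1), the error of the induced ranking of $X$ is within $Cm^{-s}$ of a polynomial of degree less than $2T$. Its contribution is at most $C\xi_0m^{-s}$ in absolute value.

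For small $\xi_0$ we obtain $\langle\chi,\ell_\pi\rangle\ge cm^{-s}$. Permute $X$ at random, and apply Propositions 4 and 5 in regime (3). □

For this profile and long lists, regret $\varepsilon$ thus requires dimension $n^{\Theta(\varepsilon^{-1/s})}$. The next result shows that fast rates require smoothness of every profile.

**Theorem 10.** *Let $\varphi$ be any profile with $\liminf_{n\to\infty}\rho(n,t)=O(t^{-s})$. Then $\varphi\in C^k(0,1)$ for every integer $0\le k<s-2$.*

**Proof.** We may assume $s>2$. Fix $\delta>0$, a smooth function $w$ supported in $[4\delta,1-4\delta]$, and an integer $J\ge s$. It suffices to show that $f=\varphi w$ is in $C^k$. For large $m$, let $T=\lfloor cm\rfloor$, with $c$ small enough for Proposition 6 and for $J(T+1)\le\delta m$.

*Local differences.* For an integer $r\in[2\delta m,(1-2\delta)m]$, choose a cell whose mean is within one of $r$. Apply Proposition 7 with $\psi(r+j)=\pm c(-1)^jb_T(j)$, for which $|\chi_I|\le1$. With $t=\lfloor T/2\rfloor$ we have $D_t^3=o\big(\binom n{2T}\big)$ as $n\to\infty$. Propositions 4 and 5 give
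$$\Big|\sum_j(-1)^jb_T(j)\alpha^m_{r+j+1}\Big|\le Cm\liminf_n\rho(n,t)=O(m^{1-s}).$$
Since $\alpha^m_{i+1}=\Delta\Phi_m(i)$, subtracting the sums for consecutive $r$ yields
$$\sum_j(-1)^jb_{T+1}(j)\Phi_m(r+j)=O(m^{1-s})\tag{6}$$
uniformly for $r\in[3\delta m,(1-3\delta)m]$.

*Alternating sums.* Let $\mathcal B$ be convolution with $b_{T+1}$, and let $w_m(i)=w(i/m)$. Then
$$w_m=\mathcal Bv+(1-\mathcal B)^Jw_m,\qquad v=\sum_{i<J}(1-\mathcal B)^iw_m.$$
The sequence $v$ is uniformly bounded and supported where (6) holds. The kernel is symmetric with variance $O(m)$. By Taylor's formula, each factor $1-\mathcal B$ uses two derivatives of $w$ and gains a factor $O(1/m)$, so the remainder is $O(m^{-J})$. Hence
$$A_m:=\frac1m\sum_{i=0}^m(-1)^if(i/m)=O(m^{1-s}).$$

*Fourier coefficients.* By concavity of $\varphi$, $f$ is Lipschitz and $f'$ has bounded variation. Thus $f=\sum_la_l\cos(l\pi x)$ with $a_l=O(l^{-2})$. Summing over the grid gives $A_m=\sum_{l\text{ odd}}a_{lm}$. Möbius inversion, justified by absolute convergence, gives
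$$|a_m|\le\sum_{l\text{ odd}}|A_{lm}|=O(m^{1-s}).$$
The series can therefore be differentiated $k<s-2$ times. □

In particular, consider a profile that is infinitely differentiable near both endpoints. Its long-list regret decays faster than every power of $t$ if and only if it is infinitely differentiable throughout.

**Theorem 11.** *For exponential weights, every $t$, and $n\ge n_0(t,\gamma)$,*
$$(c/t)^{3t}\le\rho(n,t)\le(C/t)^t.$$

**Proof.** For the upper bound, use the Taylor polynomial in Proposition 2.

For the lower bound, take $m=3t+2$ and a cell whose mean lies in $[(m-1)/4,\,3(m-1)/4]$. For large $n$ we have $P_I(k)\ge5^{-m}\binom{m-1}k$. Use $\psi(k)=5^{-m}(-1)^k\binom{m-1}k$, so that $\tau=3t+1$. By Proposition 7, the correlation is at least
$$\frac{5^{-m}}{128m}\,\alpha_1^m\,(1-e^{-\gamma/m})^{m-1}\ge(c/t)^{3t}.$$
Condition (2) holds for large $n$, since $D_t^3=o\big(\binom n\tau\big)$. □

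## 6. Bounded weights

We now assume only that $m\alpha_1^m\le A$ for all $m$. Top-$p$ weights satisfy this with $A=2/p$.

**Theorem 12.** *There is an absolute constant $C$ such that, for $\Lambda\ge1$,*
$$\rho_\Lambda(n,t)\le CA\Lambda/t^2\qquad\text{and}\qquad\rho(n,t)\le C\sqrt A/t.$$

**Proof.** Put $\lambda_r=r(\alpha_r^m-\alpha^m_{r+1})$, with $\alpha^m_{m+1}=0$. Then
$$\Phi_m(k)=\sum_r\lambda_r\min(k/r,1),\qquad\sum_r\lambda_r=1,\qquad\sum_r\lambda_r\frac mr\le A.$$

Write $k=m\sin^2(\theta_k/2)$ with $\theta_k\in[0,\pi]$. The Jackson kernel is the probability density on the circle proportional to $(\sin(\lceil t/2\rceil u/2)/\sin(u/2))^4$. It has degree at most $t-1$, and its mass outside $[-u,u]$ is $O((tu)^{-3})$.

Convolve it with the indicator of $[-\theta_r,\theta_r]$. The result is even, so it is a polynomial $w_r(k)\in[0,1]$ of degree at most $t-1$. Since $|\theta_k-\theta_r|\ge2|\sqrt k-\sqrt r|/\sqrt m$, the polynomial $w_r(k)k/r+1-w_r(k)$ exceeds $\min(k/r,1)$ by an amount
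$$0\le e_r(k)\le C\frac{|k-r|}r\min(1,z^3),\qquad z=\frac{\sqrt m}{t\,|\sqrt k-\sqrt r|},$$
with $e_r(r)=0$.

Outside $[r/2,2r]$, we have $|k-r|\le6(\sqrt k-\sqrt r)^2$. Using $\min(1,z^3)\le z^2$ gives $e_r(k)\le Cm/(rt^2)$ there.

Inside this interval, $z\le3\sqrt{mr}/(t|k-r|)$. Over the integers of the interval we therefore have
$$\sum_ke_r(k)\le Cm/t^2,\qquad\max_ke_r(k)\le C\sqrt{m/r}/t.$$

Apply Proposition 2 to $P_m=\Phi_m+\sum_r\lambda_re_r$. Because $P_m\ge\Phi_m$, the regret against $\pi$ is at most $\mathbb E\sum_r\lambda_re_r(K)$, with $K$ computed under $\pi$. If $\Lambda_m$ is the $m$-th term of the steepness, this is at most
$$C\sum_m\big(\Pr(|B|=m)+\Lambda_m\big)\sum_r\lambda_r\frac m{rt^2}\le\frac{CA\Lambda}{t^2}.$$
The pointwise bounds and Jensen's inequality also give regret at most $C(\sqrt A/t+A/t^2)$. This proves the second claim, since regret never exceeds one. □

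**Theorem 13.** *For top-$p$ weights, $\rho_2(n,t)\ge c/t^2$ for all $1\le t\le cn$, where $c>0$ depends only on $p$.*

**Proof.** Let $m=\lceil\Gamma t\rceil$, $r=\lfloor pm\rfloor$ and $T=\lfloor cm\rfloor$. Put
$$Q(z)=(z^2-1)\prod_{i=-T}^T(z-2i).$$
Define $\omega(j)=-Q'(0)/Q'(j)$ at the roots of $Q$, and $\omega(j)=0$ elsewhere. As a divided difference, $\omega$ annihilates polynomials of degree at most $2T+1$. It is even and $\omega(0)=-1$, so $\sum_{j<0}\omega(j)=1/2$. Also,
$$\omega(1)=\frac12\prod_{i=1}^T\frac{4i^2}{4i^2-1}\le\frac\pi4,\qquad|\omega(2i)|=\frac{b_T(i)}{b_T(0)\,|4i^2-1|}.$$
By (4), $|\omega(j)|\le3e^{-j^2/(8T)}/(1+j^2)$.

At least $\sqrt m$ cells have mean within $\sqrt m$ of $r$. For each of them, use $\psi(r+j)=\omega(j)$. Propositions 7 and 6 give
$$\langle\chi_I,\ell_\pi\rangle\ge\frac1{256mr},\qquad|\chi_I|\le\frac{C\sqrt m\,|\sigma_I|}{1+(H_I-r)^2}.$$
Distinct cells with $\sigma_I\ne0$ have distinct values of $H_I$. Therefore $|\sum_I\chi_I|\le C\sqrt m$. Dividing the sum by this bound gives a test function with correlation at least $c/m^2$.

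Apply Propositions 4 and 5 in regime (3). Under $\mu$, the rank $K$ is uniform on $\{0,\dots,m\}$ for every ranking. Since $q\le2\mu$, the competitor has steepness at most two. □

A quadratic penalty cannot hold a block at the corner of the top-$p$ error. We use a locally testable code to do so.

**Theorem 14.** *For $p=1/2$, every $t\ge1$ and every $\Lambda\ge2$,*
$$\liminf_{n\to\infty}\rho_\Lambda(n,t)\ge c\min(\Lambda,\sqrt t)/t^2.$$
*In particular, $\liminf_n\rho(n,t)\ge ct^{-3/2}$.*

**Proof.** By Theorem 13 and monotonicity in $\Lambda$, we may assume $10\le\Lambda\le\sqrt t$. Fix $m=6t+2$. All terms $o(1)$ refer to $n\to\infty$ and are uniform over rankings. Take $X=\mathbb F_4^l\times\mathbb F_2$, with $l$ chosen so that $\xi\in[\xi_0/4,\xi_0]$ for a small absolute constant $\xi_0$.

Let $\mathcal C$ be the space of functions $f:\mathbb F_4^l\to\mathbb F_2$ that sum to zero on every affine line, and let $S_f\subset X$ be the graph of $f$. We use its local testability: a function with nonzero sum on a fraction $u$ of the lines differs from a member of $\mathcal C$ on at most a fraction $Cu$ of the points, with $C$ absolute (Kaufman & Sudan, 2008, Theorem 2.9; see Guo et al., 2013).

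Define $\mu_4$ by choosing a uniform line and attaching to its four points uniform bits of odd sum. Let $\operatorname{ev}(S)$ be the $\mu_4$-probability that $|S\cap B|$ is even. Then $\operatorname{ev}(S_f)=0$ for $f\in\mathcal C$.

*Step 1: every $S\subset X$ has some $f\in\mathcal C$ with $|S\triangle S_f|/N\le C_0\operatorname{ev}(S)$, for an absolute $C_0$.*

Call a point *improper* if $S$ contains both or neither of its two copies, and let $u$ be the fraction of improper points. On a line containing both kinds of points, flipping the bits of one point of each kind reverses the parity of $|S\cap B|$. Hence $\operatorname{ev}(S)\ge u(1-u)$.

If $u>31/32$, at least half of the affine planes are entirely improper. In such a plane, one of the 20 lines gives an even intersection. Otherwise, four parallel lines would show that the number of points with both copies in $S$ is even, and five concurrent lines would show that it is odd. So $\operatorname{ev}(S)\ge1/40$ in this case.

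In both cases $u\le40\operatorname{ev}(S)$. Read a function from $S$ at the proper points and extend it arbitrarily. It fails on at most a fraction $\operatorname{ev}(S)+4u$ of the lines, and local testability proves the claim.

*Step 2: for a suitable $q_0$, every $f\in\mathcal C$ has an $o(1)$-optimal ranking $\pi_f$ listing $S_f$, then $G$, then the rest.*

For $0\le k\le4$,
$$\min(k,2)=\tfrac12(k+1)-\tfrac14(k-1)(k-3)+\tfrac14\mathrm I(k\text{ even}).$$
Two random elements of a $\mu_4$-label are asymptotically independent and uniform. Therefore
$$F_{\mu_4}(S)=\operatorname{ev}(S)/8-Q_0(|S|/N)+o(1)$$
for a fixed quadratic $Q_0$.

Let $\mu$ be uniform on the $m$-subsets of $X$. Put $\beta=\beta_0\Lambda/\sqrt t$ for a small absolute $\beta_0$, and let $\nu=\mu_4+\beta\mu+\nu_{(1-\xi)Q_0}$. Its normalization $q_0$ equals $\kappa\mu$ on labels of size $m$, with $c\beta\le\kappa\le\beta$. By (5),
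$$R_\nu(\pi)=\text{const}+(1-\xi)\operatorname*{avg}_{z\in G}\Big[\frac{\operatorname{ev}(S^z)}8+\beta F_\mu(S^z)\Big]+\xi R^X_{\mu_4}(\pi)+o(1).$$

Start with an optimal ranking. Let $S$ be the set $S^z$ with the smallest bracket, take $f$ from step 1, and put $\delta=|S\triangle S_f|/N$. Form $\pi_f$ by keeping the original order within each of its three parts.

We have $|F_\mu(S_f)-F_\mu(S)|\le2\delta$. Candidates of $X$ outside $S\triangle S_f$ keep their relative order. The risk $R^X_{\mu_4}$ averages a $[0,1]$-valued function of the order of five marginally uniform candidates, so it changes by at most $5\delta$. Thus $R_\nu$ increases by at most
$$\big(-\tfrac1{16}+(2\beta+5\xi)C_0\big)\operatorname{ev}(S)+o(1),$$
which is at most $o(1)$ for small $\beta_0,\xi_0$.

The maps $(x,y)\mapsto(x,y+f'(x))$ with $f'\in\mathcal C$ preserve $\nu$. They carry $\pi_f$ to the required rankings for all the other codewords.

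*Step 3: the test functions.*

Choose $f$ uniformly in $\mathcal C$, and let $\chi_f=\pm(-1)^{|S_f\cap B|}$. Up to $o(1)$ in total variation, $B\sim\mu$ consists of $m$ independent elements of $X$.

For any prefix $S$, expand $\Phi_m(|S\cap B|)$ in the $m$ membership signs. Because $S_f$ has density $1/2$, only the top coefficient contributes to the correlation with $\chi_f$. Its magnitude is
$$2^{-m}|\Delta^m\Phi_m(0)|=2^{-m}\binom{m-2}{m/2-1}\frac2m\ge cm^{-3/2}.$$
It is multiplied by the $m$-th power of the correlation between the signs of $S\cap X$ and $S_f$. This power is non-negative since $m$ is even, and it equals one for every prefix ending in $G$. By (1), a fixed choice of sign gives $\langle\chi_f,\ell_{\pi_f}\rangle\ge cm^{-3/2}$ for large $n$.

Group the labels according to the linear functional $f\mapsto\sum_{(x,y)\in B}f(x)$ on $\mathcal C$. By orthogonality of characters and Cauchy–Schwarz, we may take $\lambda$ to be the largest $\mu$-probability of a group. The space $\mathcal C$ contains the traces of all quadratic forms, because $\sum_{a\in\mathbb F_4}a^i=0$ for $i=0,1,2$. The group therefore determines the matrix $M=\sum_{(x,y)\in B}xx^\top$.

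The span of the $m$ points contains the column space of $M$. By Sylvester's rank inequality, its dimension is at most $(m+\operatorname{rank}M)/2$, so it is generated by that column space and $m/2$ more vectors. There are at most $(4^l)^{m/2}$ such spans, each containing at most $4^{m^2}$ tuples. Hence $\lambda=O_m(n^{-m/2})=o(D_t^{-3})$, and (2) holds for large $n$.

Proposition 4 now gives regret at least $c\beta t^{-3/2}-o(1)\ge c\Lambda/t^2-o(1)$ against some $\pi_f$.

*Step 4: steepness.*

Labels of size at most four contribute at most five. Under $\mu$, the rank of a candidate of $G$ is asymptotically $\mathrm{Bin}(m,1/2)$, and the rank of a random relevant candidate of $X$ is uniform. Since $q\le2q_0$, the steepness of $\pi_f$ is at most $5+C\beta\sqrt t$. This is at most $\Lambda$ for small $\beta_0$. □

## 7. Related work

The errors and weighting schemes are those of Usunier et al. (2009). Harmonic weights were later used in WARP (Weston et al., 2011), and top-$p$ weights correspond to partial AUC (Narasimhan & Agarwal, 2017).

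Duchi et al. (2010) and Calauzènes et al. (2012) proved inconsistency results for convex ranking losses with one score per candidate. Ramaswamy and Agarwal (2016) allowed arbitrary decoders and obtained quadratic dimension bounds for pairwise disagreement and average precision. Proposition 1 is a form of their subgradient argument and of the flats of Finocchiaro et al. (2021). The use of tied rankings in Theorem 3 also comes from Ramaswamy and Agarwal.

Zhang (2026) placed the calibration dimension of the Jaccard loss between $2^{n-1}$ and $2^n-1$, and left matching lower bounds for approximate calibration open for that loss. Struminsky et al. (2018) analyzed inconsistent quadratic surrogates. Our regret lower bounds cover all convex surrogates.

Feldman et al. (2015) derived dimension bounds for convex programs that detect planted constraint satisfaction instances. They assume bounded objectives and a gap in optimal values, which we do not need. The duality between moment matching and $L_1$ polynomial approximation also underlies statistical query lower bounds (Diakonikolas et al., 2021). The additional difficulty in ranking is that the error averages over all prefixes, and the hard rankings must themselves be nearly optimal. The cells and blocks address these two points.

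Theorems 9 and 10 follow the pattern of the classical Jackson and Bernstein theorems. Recovering Fourier coefficients from grid sums by Möbius inversion is classical as well (Wintner, 1945). The sequence $\omega$ is a dual polynomial in the style of Špalek (2008).

## 8. Conclusion

The convex bound of Usunier et al. has the same form for all non-increasing weights, but the best achievable regret varies greatly with them. On long lists it decays faster than exponentially in $t$ for exponential weights, and only polynomially for a hard cut-off.

Two rates remain undetermined. For top-half weights and unrestricted competitors, we have only placed the long-list regret between $t^{-3/2}$ and $t^{-1}$. For harmonic weights, we have the exact dimension at zero regret but no rate at positive regret.
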